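# The value of feedback in influence coverage with movable Geo-fences

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the Influence Coverage Optimization Problem, Geo-fences are placed once and start a Markovian cascade in a social network. We let the fences move, instantly and at no cost, and ask how much is gained by observing the cascade instead of following a timetable fixed in advance. For directed networks with $n$ nodes and fixed network influence rates, the worst-case gain in the expected time to activate all nodes is a factor between $H_n$ and $H_n+1$, where $H_n$ is the $n$th harmonic number. For the expected mean activation time, the supremum of the gain over all networks is exactly 4. Both upper bounds follow from a comparison between a feedback policy and the running average of its actions. We also give a randomized polynomial-time algorithm that finds timetables within factors $(1+\varepsilon)(\ln n+2)$ and $4(1+\varepsilon)$ of the respective feedback optima. Estimating the optimal mean time within $4-\varepsilon$ is *NP*-hard. If the network rates can also be reallocated over time, feedback can gain a factor $\Omega(\sqrt n)$.

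**KEYWORDS**
Influence maximization; Geo-fences; adaptivity gap; Markov chains; approximation algorithms

## 1. Introduction

Location-based marketing reaches customers in two ways. A Geo-fence sends messages to the people who pass through a disk on the map, and those who respond go on to influence their acquaintances. Akhgar and Borrero (2024) combined these mechanisms in the Influence Coverage Optimization Problem (ICOP), which seeks fence locations that activate an entire social network quickly.

The ICOP treats a Geo-fence like a billboard, whose location is chosen once. A Geo-fence, however, is only a record on a server. Once it has reached the trend-setters of one neighborhood, it can be moved to another. Moving can be indispensable: a single fixed fence never activates two distant customers who have no social ties.

Moving fences well appears to require knowing who has been influenced. A retailer seldom has this information, because most word-of-mouth takes place out of its sight. This article therefore asks: *how much slower is the best timetable of fence locations than the best policy that watches every customer?*

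We call the model with movable fences the dynamic ICOP. We study the Network Activation Time (NAT), which is the time until all nodes are active, and the Mean Activation Time (MAT) of the nodes. With fixed network rates, the worst cases turn out to be essentially those in which the fence visits unrelated groups of customers.

Our contributions are the following. The first three assume fixed network rates.

1. We turn any feedback policy into a timetable and bound the distribution of the time at which the timetable first reaches any given set of nodes. The bound holds for all directed networks, fence radii and coverage modes.
2. We determine the worst-case value of feedback to within an additive 1 for the expected NAT, where it lies in $[H_n,H_n+1]$. For the expected MAT its supremum is exactly 4, and one timetable achieves this factor for all nodes simultaneously.
3. We compute, in randomized polynomial time, timetables within $(1+\varepsilon)(\ln n+2)$ and $4(1+\varepsilon)$ of the two feedback optima. For the MAT we prove a matching hardness result.
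4. We show that fixed network rates are necessary for these bounds. When referral incentives can be moved too, the value of feedback can be $\Omega(\sqrt n)$.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 contain the comparison theorem and its consequences, Section 6 gives the algorithm, and Section 7 concludes. All proofs are in the Appendix.

## 2. Literature review

### 2.1. Markovian influence models

Borrero *et al.* (2018, 2021) optimize continuous-time cascades through an eigenvalue of the generator, and Akhgar and Borrero (2024) add location decisions. In those optimization problems the decisions are made at time zero, and the eigenvalue stands in for the activation time. We allow decisions over time and work with the expected times themselves.

The closest study is that of Banerjee *et al.* (2014), in which an external agent distributes a bounded total infection rate among the nodes. They prove that spreading this rate uniformly is within logarithmic factors of the best state-aware policy on rings, grids and random geometric graphs. They leave aside the design of optimal policies for general graphs. Our bounds hold for every directed network and every compact convex set of external rates, and they have the sharp leading constant.

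### 2.2. Adaptivity gaps

For the seed selection problem of Kempe *et al.* (2003), the adaptivity gap compares the numbers of nodes eventually reached with and without feedback; see Chen and Peng (2019). For directed graphs with full-adoption feedback, de Azevedo and Hennebelle (2026) prove an upper bound of $O(\log n/\log\log n)$ and a lower bound of about 2.618. These results concern final reach rather than time.

Goemans and Vondrák (2006) obtain a logarithmic adaptivity gap for stochastic set cover with repeatable items. This is the discrete counterpart of our NAT problem on a network without arcs.

### 2.3. Min-sum covering problems

Feige *et al.* (2004) show that 4 is the approximation threshold of min-sum set cover. Bansal *et al.* (2021) recover this factor by smoothing a linear programming solution with the kernel $2/t$. Our running average is a stochastic relative of that kernel, and our lower bound of 4 borrows the inverse-square weights of Feige *et al.* (2004).

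The additional difficulty here is that a seeded node reaches its targets after random, mutually dependent delays, to which a feedback policy reacts. The comparison theorem of Section 4 handles this dependence.

## 3. Problem formulation

### 3.1. Definition of the dynamic ICOP

Let $G=(N,A)$ be a directed network with $n$ nodes, all initially inactive. An active node stays active. An active node $\ell$ activates $k$ at rate $g_{\ell k}\ge0$, with $g_{\ell k}=0$ if $(\ell,k)\notin A$. Any incentives are fixed and included in these rates, except in Section 5.3. Each fence that covers $k$ activates it at rate $\delta_k\ge0$.

For each fence $f$ in a finite set $F$, let $\mathcal P_f$ be the family of node sets that $f$ covers from its admissible locations. In the static, segment and piece-wise coverage modes of the ICOP, these *patterns* come from a planar arrangement of circular arcs and segments, so their number is polynomial. We take the lists $\mathcal P_f$ as part of the input.

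A *placement* chooses one pattern for each fence. Its rate vector $w$ has $w(k)$ equal to $\delta_k$ times the number of fences covering $k$. Let $W$ be the convex hull of these vectors; its points describe time-sharing among placements. For $U\subseteq N$, write
$$w(U)=\sum_{k\in U}w(k),\qquad g(\ell,U)=\sum_{k\in U}g_{\ell k}.$$

A *policy* $\pi$ selects $w_t\in W$ at each time $t$ as a predictable, possibly randomized, function of the activation history. An inactive node $k$ becomes active with intensity $w_t(k)+\sum_{\ell\text{ active}}g_{\ell k}$. A *timetable* is a policy given by a deterministic measurable function $t\mapsto z_t\in W$. It is *pure* if each $z_t$ is the rate vector of a placement.

Let $T_k$ be the activation time of $k$. The NAT, the MAT and the first activation time in a non-empty set $U$ are
$$T=\max_{k\in N}T_k,\qquad M=\frac1n\sum_{k\in N}T_k,\qquad T_U=\min_{k\in U}T_k .$$
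Let $\tau^*$ and $\mu^*$ be the infima of $E^\pi[T]$ and $E^\pi[M]$ over all policies. Let $\tau^{\rm tt}$ and $\mu^{\rm tt}$ be the infima over timetables. We assume $\tau^*<\infty$. The ratios $\tau^{\rm tt}/\tau^*$ and $\mu^{\rm tt}/\mu^*$ measure the value of feedback.

### 3.2. Hardness of the dynamic ICOP

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to compute a number in $[\mu^*,(4-\varepsilon)\mu^*]$, even with one fence and static coverage.*

### 3.3. Properties of timetables

Under a timetable $z$, the cascade has the standard first-passage representation. Let $\xi$ be a vector of independent mean-one exponential variables, one for each node and each arc. Put $Z_k(t)=\int_0^t z_s(k)\,ds$, with $Z_k(t)=0$ for $t\le0$. Give arc $(\ell,k)$ the length $\xi_{\ell k}/g_{\ell k}$, and let $D$ be the resulting directed distance. Then
$$T_k=\min_{\ell\in N}\{\sigma_\ell+D(\ell,k)\},\qquad \sigma_\ell=\inf\{t:Z_\ell(t)\ge\xi_\ell\}.\tag{1}$$
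In particular, each $T_k$ is non-decreasing in $\xi$ and non-increasing in $z$.

**Proposition 1.** *Let $z$ be a timetable and $h>0$. Some pure timetable uses at most $n+1$ placements in each period $[jh,(j+1)h)$ and has the same values $Z_k(jh)$ as $z$. Under (1), any two timetables with the same values $Z_k(jh)$ have activation times within $h$ of each other.*

Thus $\tau^{\rm tt}$ and $\mu^{\rm tt}$ are unchanged if only pure timetables are allowed. The next observation is a special case of the increasing-failure-rate-average property (Block and Savits, 1980). We include its short proof.

**Proposition 2.** *Let $z'_t=z_{t/2}$ be the timetable $z$ played at half speed. Then $P^{z'}[T_U>2t]\le P^z[T_U>t]^2$ for all non-empty $U$ and all $t\ge0$.*

## 4. The running average of a policy

### 4.1. A balance identity

For a function $\phi$ on the non-empty subsets of $N$, define
$$(\mathcal G\phi)(U)=\sum_{\ell\notin U}g(\ell,U)\,[\phi(U\cup\{\ell\})-\phi(U)].$$
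This is the generator of the cascade run backward along the arcs, familiar from the duality theory of additive processes (Harris, 1978). Feedback destroys the duality, but the following identity survives. We write $x\wedge y=\min\{x,y\}$.

**Proposition 3.** *For any policy $\pi$, let $p_t(U)=P^\pi[T_U>t]$ and $m_t(U)=E^\pi[T_U\wedge t]$. Then*
$$1-p_t(U)=E^\pi\!\left[\int_0^{T_U\wedge t}w_s(U)\,ds\right]-(\mathcal Gm_t)(U).\tag{2}$$

The expectation is the probability that $U$ is first reached by a fence, by time $t$. The term $-(\mathcal Gm_t)(U)$ is the corresponding probability for word-of-mouth.

### 4.2. The comparison theorem

Given $\pi$, let $L(t)=E^\pi[T\wedge t]$. The *running average* of $\pi$ is
$$y_t=\frac1{L(t)}\,E^\pi\!\left[\int_0^{T\wedge t}w_s\,ds\right],\qquad t>0,\tag{3}$$
with $y_0\in W$ arbitrary. Each $y_t$ is an average of points of $W$, so $y$ is a timetable. At time $t$ it uses each placement in proportion to the expected time that $\pi$ has so far spent on it.

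**Theorem 2.** *Let $y$ be the running average of a policy $\pi$. For every non-empty $U\subseteq N$ and every $t>0$,*
$$P^y[T_U>t]\le\frac{E^\pi[T_U\wedge t]}{t}.\tag{4}$$
*If $\tau=E^\pi[T]$ is finite, then also*
$$P^y[T_U>t]\le e^{1-t/\tau}.\tag{5}$$

Inequality (4) says that $T_U$ under the timetable is stochastically no larger than $T_U$ under the policy divided by an independent uniform variable on $[0,1]$. Neither bound involves the size, depth or rates of the network. The proof rescales the policy's function $m_t$ into a supersolution of the differential equations that govern the timetable.

**Remark 1.** Theorem 2 and the upper bounds in Theorems 3 and 4 hold for any non-empty compact convex $W\subset\mathbb R_+^N$. Initially active nodes can be handled by deleting them and adding their outgoing rates to every vector of $W$. The results therefore apply to the bounded-rate external agent of Banerjee *et al.* (2014).

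## 5. The value of feedback

### 5.1. Network activation time

**Theorem 3.** *The running average $y$ of any policy $\pi$ satisfies $E^y[T]\le(H_n+1)E^\pi[T]$. Over all instances with $n$ nodes,*
$$H_n\le\sup\frac{\tau^{\rm tt}}{\tau^*}\le H_n+1 .$$

The lower bound is the coupon collector's problem and uses no arcs. Social interactions, overlapping coverage and unequal rates together add at most 1 to that ratio. In symmetric networks, the timetable requires no computation.

**Corollary 1.** *Suppose that $W=\{w\ge0:w(N)\le\Lambda\}$ with $\Lambda>0$, and that the rates $g_{\ell k}$ are invariant under a transitive group of permutations of $N$. Then the constant rate $\Lambda/n$ at every node gives $E[T]\le(H_n+1)\tau^*$.*

This covers rings, tori, hypercubes and all other Cayley graphs with equal arc rates.

### 5.2. Mean activation time

**Theorem 4.** *Let $y'$ be the running average of a policy $\pi$, played at half speed. Then*
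$$E^{y'}[T_U]\le4\,E^\pi[T_U]\qquad\text{for every non-empty }U\subseteq N .$$
*Over all instances, $\sup\mu^{\rm tt}/\mu^*=4$. This supremum is approached with one fence and a disjoint union of stars.*

Because the guarantee holds node by node, it also applies to every non-negatively weighted sum of activation times.

### 5.3. Movable incentives

In the full ICOP, arc $(\ell,k)$ has rate $g_{\ell k}+d_{\ell k}\eta_{\ell k}$, where the incentives $\eta\ge0$ satisfy $\sum c_{\ell k}\eta_{\ell k}\le1$. Suppose that both policies and timetables may vary $\eta$, subject to this constraint at each instant.

**Proposition 4.** *With movable incentives, for every $n\ge2$ there is a one-fence instance in which both $\tau^{\rm tt}/\tau^*$ and $\mu^{\rm tt}/\mu^*$ are at least $\sqrt{n-1}/16$.*

The two controls of the ICOP thus need very different amounts of information. A fence acts on an inactive customer whatever has happened elsewhere. An incentive has an effect only if its recipient is already active.

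## 6. Computing a timetable

Formula (3) requires a good feedback policy, which we cannot assume is available. Instead, we optimize directly over timetables and use Theorems 2 and 4 to certify the result. Assume that all rates are rational.

### 6.1. A convex formulation

For each node $k$, let $w^k$ be the rate vector of a placement that maximizes the rate at $k$. Compute the rooted minimum cut
$$\lambda=\min_{\emptyset\ne U\subseteq N}\Big\{\sum_{k\in U}w^k(k)+\sum_{\ell\notin U}g(\ell,U)\Big\}.$$
It is positive because $\tau^*<\infty$. Rescale time so that $\lambda=1$. Given $\varepsilon\in(0,1)$, set
$$\gamma=\frac1{\lceil10/\varepsilon\rceil},\qquad h=\frac{\gamma}{n^2},\qquad \bar t=n^3+\frac{n^2+1}{\gamma}.$$
We call the non-negative multiples of $h$ *grid times*.

For each period $j$ before $\bar t$, let $x_{fPj}\ge0$ be the share of the period that fence $f$ spends on pattern $P$, so that $\sum_{P\in\mathcal P_f}x_{fPj}=1$. Each fence visits its patterns in turn within the period. After $\bar t$, each period is divided equally among $w^1,\dots,w^n$. This defines a pure timetable $z(x)$, whose cumulative rates at grid times up to $\bar t$ are linear in $x$.

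Let $\tilde D$ be the distance obtained after rounding each arc length up to a multiple of $h$. For a grid time $\theta\le n^3$, define
$$J_\theta(x)=h\sum_{k\in N}\ \sum_{\substack{t\text{ a grid time}\\ \theta\le t<\bar t}}E\Big[\exp\Big(-\sum_{\ell\in N}Z_\ell\big(t-\tilde D(\ell,k)\big)\Big)\Big].\tag{6}$$
This function is convex in $x$. It approximates the total expected lateness of the nodes relative to the deadline $\theta$.

### 6.2. The algorithm

**Algorithm 1.**

1. Replace the expectation in (6) by an average over polynomially many independent samples of $\tilde D$. Call the result $\hat J_\theta$.
2. For each grid time $\theta\le n^3$, find $x_\theta$ that minimizes $\hat J_\theta$ within additive error $\gamma$. Compute $V_\theta\in[\hat J_\theta(x_\theta)+\gamma,\ \hat J_\theta(x_\theta)+2\gamma]$.
3. For the NAT, choose $\theta$ to minimize $\theta+(1+\gamma)V_\theta$. Return this minimum $\hat\tau$ and the timetable $z^1=z(x_\theta)$.
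4. For the MAT, return $\hat\mu=(1+\gamma)V_0/n$ and the timetable $z^2=z(x_0)$.

**Theorem 5.** *For $\varepsilon,\beta\in(0,1)$, Algorithm 1 can be run in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\beta)$ so that, with probability at least $1-\beta$,*
$$E^{z^1}[T]\le\hat\tau\le(1+\varepsilon)(\ln n+2)\,\tau^*,\qquad E^{z^2}[M]\le\hat\mu\le4(1+\varepsilon)\,\mu^* .$$

By Theorems 1 and 5, the threshold for estimating $\mu^*$ in randomized polynomial time is exactly 4, unless $NP\subseteq BPP$. By Theorem 3, no method that outputs timetables can guarantee a factor below $H_n$ for the NAT, whatever its running time.

## 7. Conclusions

When Geo-fences move freely and network rates are fixed, the worst-case value of observing the cascade is between $H_n$ and $H_n+1$ for the last customer and 4 for the average customer. Timetables that nearly attain these guarantees can be found by sampling and convex optimization. Movable incentives make observation polynomially more valuable.

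Several questions remain open. We have not determined the exact constant in $[H_n,H_n+1]$, whether an efficiently computable feedback policy can achieve a sublogarithmic ratio for the NAT, or whether the order $\sqrt n$ in Proposition 4 is tight. The model has no relocation costs, and Algorithm 1 has not been tested numerically.

## Appendix. Proofs

### Proof of Theorem 1

In min-sum set cover, $b$ sets jointly cover $r$ elements. One orders the sets to minimize the sum, over elements, of the position of the first set containing the element. The gap reduction of Feige *et al.* (2004) shows that approximating the optimal value $\mathrm{OPT}$ within any constant below 4 is *NP*-hard.

Create a node with $\delta=1$ for each set. Place these nodes so far apart that the fence covers at most one of them. Create $K=\lceil8(r+b^2)/\varepsilon\rceil$ copies of each element, all with $\delta=0$. Add an arc of rate $K$ from each set node to every copy of each of its elements.

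Consider the policy that visits the set nodes in an optimal order and leaves each when it becomes active. The $i$th set node has expected activation time $i$. A copy follows its first active in-neighbor within expected time $1/K$. Hence $n\mu^*\le K\cdot\mathrm{OPT}+r+b^2$.

Conversely, take a policy with $E[M]<\infty$, and let $C(t)$ count the active set nodes. This process has intensity at most 1, so optional stopping gives $E[C(T_k)]\le E[T_k]$. The set nodes become active in some random order. For a copy $k$, the count $C(T_k)$ is at least the position, in that order, of the first set containing its element. Summing over the copies gives $n\mu^*\ge K\cdot\mathrm{OPT}$.

A number in $[\mu^*,(4-\varepsilon)\mu^*]$, multiplied by $n/K$, therefore lies between $\mathrm{OPT}$ and
$$(4-\varepsilon)(1+\varepsilon/8)\,\mathrm{OPT}\le(4-\varepsilon/2)\,\mathrm{OPT}.\qquad\square$$

### Proof of Proposition 1

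The average of $z$ over a period belongs to $W\subset\mathbb R^n$. By Carathéodory's theorem, it is a convex combination of at most $n+1$ placement vectors. Use each placement for the corresponding fraction of the period.

We have $\sigma_k\le jh$ exactly when $Z_k(jh)\ge\xi_k$. For two timetables with the same values $Z_k(jh)$, the two values of $\sigma_k$ are therefore both infinite or lie in the same interval $(jh,(j+1)h]$. Now apply (1). $\square$

### Proof of Proposition 2

Write $T_U(\xi)$ and $T'_U(\xi)$ for the times given by (1) under $z$ and $z'$. The cumulative rates of $z'$ are $2Z_k(t/2)$, and distances are homogeneous in $\xi$. Hence $T'_U(\xi)=2T_U(\xi/2)$.

The vector $\xi/2$ has the law of the coordinatewise minimum of two independent copies $\xi^1,\xi^2$ of $\xi$. By monotonicity, $T_U(\xi^1\wedge\xi^2)>t$ implies both $T_U(\xi^1)>t$ and $T_U(\xi^2)>t$. These two events are independent. $\square$

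### Proof of Proposition 3

For almost every $s$, the counting process $\mathbf 1[T_U\le s]$ has intensity
$$\mathbf 1[T_U>s]\Big(w_s(U)+\sum_{\ell\notin U}g(\ell,U)\,\mathbf 1[T_\ell\le s]\Big).$$
The intensity is bounded, so its expected integral over $[0,t]$ equals $1-p_t(U)$. Moreover,
$$\mathbf 1[T_U>s]\,\mathbf 1[T_\ell\le s]=\mathbf 1[T_U>s]-\mathbf 1[T_{U\cup\{\ell\}}>s].$$
The expected integral of this difference is $m_t(U)-m_t(U\cup\{\ell\})$, which gives (2). $\square$

### Proof of Theorem 2

Let $p_t$ and $m_t$ refer to $\pi$, and put $q_t(U)=P^y[T_U>t]$.

*Step 1: the timetable.* Apply (2) to $y$ and differentiate. Since $y$ is deterministic, for almost every $t$,
$$\partial_tq_t(U)=(\mathcal Gq_t)(U)-y_t(U)\,q_t(U),\qquad q_0(U)=1.\tag{7}$$

*Step 2: the policy.* Since $T_U\le T$, equations (2) and (3) give
$$1-p_t(U)\le L(t)\,y_t(U)-(\mathcal Gm_t)(U).$$
Multiply by $m_t(U)/L(t)$, which lies in $[0,1]$. The term $-(\mathcal Gm_t)(U)$ is non-negative, because enlarging $U$ cannot increase $T_U$. Therefore
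$$(1-p_t(U))\,\frac{m_t(U)}{L(t)}\le y_t(U)\,m_t(U)-(\mathcal Gm_t)(U).\tag{8}$$

*Step 3: a supersolution.* All intensities are bounded, so the probability of any activation by time $t$ is $O(t)$. Hence $L(t)$ and $m_t(U)$ are both $t+O(t^2)$ as $t\downarrow0$. Define
$$a(t)=\frac1t\exp\left(-\int_0^t\Big(\frac1{L(s)}-\frac1s\Big)ds\right),\qquad\Phi_t(U)=a(t)\,m_t(U).$$
The integrand is non-negative and bounded near zero. Thus $a(t)\le1/t$, $a'=-a/L$, and $\Phi_t(U)\to1$ as $t\downarrow0$. Using $\partial_tm_t=p_t$, then $m_t(U)\le L(t)$, and then (8), we obtain
$$\begin{aligned}
\partial_t\Phi_t(U)&=a(t)\Big(p_t(U)-\frac{m_t(U)}{L(t)}\Big)\\
&\ge-a(t)\,(1-p_t(U))\,\frac{m_t(U)}{L(t)}\\
&\ge(\mathcal G\Phi_t)(U)-y_t(U)\,\Phi_t(U).
\end{aligned}\tag{9}$$

*Step 4: comparison.* The difference $\Delta_t=\Phi_t-q_t$ is locally absolutely continuous on $(0,\infty)$ and tends to zero as $t\downarrow0$. We show that $\Delta_t(U)\ge0$ by downward induction on $|U|$.

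Suppose this holds for all proper supersets of $U$, which is vacuous when $U=N$. By (7) and (9), almost everywhere,
$$\partial_t\Delta_t(U)\ge-\kappa_t\,\Delta_t(U),\qquad\kappa_t=y_t(U)+\sum_{\ell\notin U}g(\ell,U).$$
Hence $\Delta_t(U)\exp(\int_0^t\kappa_s\,ds)$ is non-decreasing. Since $\kappa$ is bounded, this function tends to zero as $t\downarrow0$, so it is non-negative.

*Step 5: the bounds.* We have shown that $q_t(U)\le a(t)m_t(U)$. Inequality (4) follows from $a(t)\le1/t$.

For (5), use $q_t(U)\le a(t)L(t)$. This product tends to 1 as $t\downarrow0$, and
$$\frac d{dt}\ln\big(a(t)L(t)\big)=-\frac{1-L'(t)}{L(t)}\le-\frac{1-L'(t)}{\tau},$$
because $L'\le1$ and $L\le\tau$. Integration gives $\ln(a(t)L(t))\le-(t-L(t))/\tau\le1-t/\tau$. $\square$

### Proof of Theorem 3

We may assume $\tau=E^\pi[T]<\infty$. By (1), the events $\{T_k\le t\}$ under $y$ are decreasing in the independent variables $\xi$. The probability of an intersection of such events is at least the product of their probabilities (Esary *et al.*, 1967). For $t\ge\tau$, inequality (5) therefore gives $P^y[T\le t]\ge(1-e^{1-t/\tau})^n$. Consequently,
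$$E^y[T]\le\tau+\tau\int_0^\infty\big(1-(1-e^{-u})^n\big)\,du=(1+H_n)\,\tau .$$

For the lower bound, take one fence, no arcs, and $n$ nodes with $\delta_k=1$, no two of which can be covered together. Staying at each node until it is active takes expected time $n$. Any timetable has $\sum_kZ_k(t)\le t$. By the arithmetic–geometric mean inequality and concavity,
$$P[T\le t]=\prod_k\big(1-e^{-Z_k(t)}\big)\le(1-e^{-t/n})^n .$$
Hence $\tau^{\rm tt}\ge nH_n$. $\square$

### Proof of Corollary 1

Relabel a given policy by a uniformly random element of the group, drawn at time zero. The law of $T$ is unchanged. The running average of the new policy has equal coordinates, each at most $\Lambda/n$. By (1), raising them to $\Lambda/n$ delays no node. Apply Theorem 3 and take the infimum over policies. $\square$

### Proof of Theorem 4

Proposition 2, inequality (4) and Jensen's inequality give
$$\begin{aligned}
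E^{y'}[T_U]&=2\int_0^\infty P^{y'}[T_U>2t]\,dt\le2\int_0^\infty\Big(E^\pi\Big[1\wedge\frac{T_U}t\Big]\Big)^2dt\\
&\le2\,E^\pi\Big[\int_0^\infty\Big(1\wedge\frac{T_U}t\Big)^2dt\Big]=4\,E^\pi[T_U].
\end{aligned}$$

For the lower bound, take one fence and hubs $1,\dots,b$ with $\delta=1$, no two of which can be covered together. Let $K=(b!)^2$. Give hub $i$ its own $K/i^2-1$ followers, each with $\delta=0$ and an arc of rate 1 from the hub. The policy that activates the hubs in order shows that
$$n\mu^*\le K\sum_{i=1}^b\frac{i+1}{i^2}\le K(H_b+2).$$

No follower precedes its hub. Every timetable therefore satisfies $nE[M]\ge K\int_0^\infty Q(t)\,dt$, where
$$Q(t)=\sum_{i=1}^b i^{-2}e^{-Z_i(t)},\qquad\sum_{i=1}^bZ_i(t)\le t .$$
Fix $j\in\{1,\dots,b\}$ and $t\le2j$. The inequality $e^u\ge1+u$ gives
$$i^{-2}e^{-Z_i(t)}\ge\begin{cases}j^{-2}\big(1+2\ln(j/i)-Z_i(t)\big),&i\le j,\\[2pt] i^{-2}-j^{-2}Z_i(t),&i>j.\end{cases}$$
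Sum over $i$, using $\ln(j^j/j!)\ge j-1-\ln j$ and $i^{-2}\ge1/i-1/(i+1)$. This yields
$$Q(t)\ge\frac1j-\frac{2+2\ln j}{j^2}+\frac1{j+1}-\frac1{b+1}.$$
Integrating over $(2j-2,2j]$ and summing over $j$ gives $n\mu^{\rm tt}\ge K(4H_b-O(1))$. Let $b\to\infty$. $\square$

### Proof of Proposition 4

Place $b=n-1$ customers at one point, each with $\delta=1/b$, and add a hub $o$ with $\delta_o=0$. Arc $(i,o)$ has rate $\eta_i$, subject to $\sum_i\eta_i\le1$. Each arc $(o,i)$ has the fixed rate $b$.

A feedback policy covers the customers, waits for one to become active, and gives that customer the whole incentive. Thus $\mu^*\le\tau^*\le1+1+H_b/b\le3$.

Before the hub is active, only the fence can activate a customer, so $P[T_i\le s<T_o]\le s/b$. Under a timetable the functions $\eta_i(s)$ are deterministic, and
$$P[T_o\le t]=\int_0^t\sum_i\eta_i(s)\,P[T_i\le s<T_o]\,ds\le\frac{t^2}{2b}.$$
At $t=\sqrt b/2$, each node is therefore active with probability at most $t/b+t^2/(2b)\le5/8$. Every node has expected activation time at least $3\sqrt b/16$, and the claim follows. $\square$

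### Proof of Theorem 5

*Scale.* A set attaining $\lambda=1$ is first reached with intensity at most 1 under any policy. Hence $\tau^*\ge1$ and $n\mu^*\ge1$.

Under the constant timetable $\frac1n\sum_kw^k$, every state with an inactive node is left at rate at least $1/n$. From any state, this timetable finishes within expected time $n^2$. The argument of Proposition 1 also applies with $\sigma_k=0$ at the active nodes. Thus $z(x)$ finishes within expected time $n^2+1$ from any state at time $\bar t$.

*Discretization.* Put $\Psi_\theta(z)=\sum_kE^z[(T_k-\theta)^+]$. Let $\tilde T_k$ be given by (1) after rounding all $\sigma_\ell$ and all arc lengths up to multiples of $h$. Then $T_k\le\tilde T_k\le T_k+nh$. Conditioning on the arc lengths shows that the expectation in (6) equals $P[\tilde T_k>t]$. Therefore
$$J_\theta(x)=\sum_kE\big[(\tilde T_k\wedge\bar t-\theta)^+\big].$$
Any timetable $z$ has the same cumulative rates as some $z(x)$ at all grid times up to $\bar t$. Since $n^2h=\gamma$,
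$$\min_xJ_\theta(x)\le\Psi_\theta(z)+\gamma\qquad\text{for every timetable }z.\tag{10}$$

Under $z(x)$, the bound $\bar t-\theta\ge(n^2+1)/\gamma$ gives
$$E[(T_k-\bar t)^+]\le(n^2+1)\,P[T_k>\bar t]\le\gamma\,E[(T_k\wedge\bar t-\theta)^+].$$
Adding $E[(T_k\wedge\bar t-\theta)^+]$ and summing over $k$ yields
$$\Psi_\theta(z(x))\le(1+\gamma)J_\theta(x).\tag{11}$$

*Sampling and optimization.* For a fixed sample of $\tilde D$, the expression in (6) is convex and takes values in $[0,n\bar t]$. Its Lipschitz constant in the maximum norm is at most $n\bar t^{\,2}(\sum_k\delta_k)(\sum_f|\mathcal P_f|)$. Its domain is a product of simplices of polynomial dimension. Hence there is a net on which all these functions are approximated within $\gamma/3$, and the logarithm of its size is polynomial.

Hoeffding's inequality and a union bound over the net and over $\theta$ now apply. With polynomially many samples, $|\hat J_\theta(x)-J_\theta(x)|\le\gamma$ for all $x$ and $\theta$, with probability at least $1-\beta/2$. The rounded arc lengths are scaled geometric variables that matter only up to $\bar t$. They can all be sampled in polynomial time with total variation error at most $\beta/2$.

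Step 2 is convex minimization to additive accuracy, which the ellipsoid method performs in polynomial time (Grötschel *et al.*, 1988). On the event above,
$$J_\theta(x_\theta)\le V_\theta\le\min_xJ_\theta(x)+4\gamma .$$
Together with (10) and (11), this gives
$$\Psi_\theta(z(x_\theta))\le(1+\gamma)V_\theta\le(1+\gamma)\Big(\inf_z\Psi_\theta(z)+5\gamma\Big).\tag{12}$$

*The MAT.* We have $\Psi_0(z)=nE^z[M]$. By (12), Theorem 4 and $n\mu^*\ge1$,
$$E^{z^2}[M]\le\hat\mu\le(1+\gamma)(4+5\gamma)\mu^*\le4(1+\varepsilon)\mu^*.$$

*The NAT.* Since $T\le\theta+\sum_k(T_k-\theta)^+$, inequality (12) gives $E^{z^1}[T]\le\hat\tau$.

Choose a policy with expected NAT $\tau\le\min\{n^2,(1+\gamma)\tau^*\}$, and let $y$ be its running average. Round $\tau(1+\ln n)$ up to a grid time $\theta$. This is at most $n^3$, because $1+\ln n\le n$ and $n^3$ is a grid time. By (5),
$$\Psi_\theta(y)\le n\tau e^{1-\theta/\tau}\le\tau .$$
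Using (12), $\tau\ge1$ and $h\le\gamma\le\varepsilon/10$, we conclude that
$$\begin{aligned}
\hat\tau&\le\tau(1+\ln n)+h+(1+\gamma)(\tau+5\gamma)\\
&\le(1+\gamma)^2(1+3\gamma)(\ln n+2)\,\tau^*\le(1+\varepsilon)(\ln n+2)\,\tau^*.\qquad\square
\end{aligned}$$

## References

Akhgar, M. and Borrero, J.S. (2024) The influence coverage optimization problem. *IISE Transactions*, **56**(11), 1162–1175.

Banerjee, S., Gopalan, A., Das, A.K. and Shakkottai, S. (2014) Epidemic spreading with external agents. *IEEE Transactions on Information Theory*, **60**(7), 4125–4138.

Bansal, N., Batra, J., Farhadi, M. and Tetali, P. (2021) Improved approximations for min sum vertex cover and generalized min sum set cover, in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2007.09172.

Block, H.W. and Savits, T.H. (1980) Multivariate increasing failure rate average distributions. *Annals of Probability*, **8**(4), 793–801.

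Borrero, J.S., Akhgar, M. and Krokhmal, P.A. (2021) A scalable Markov chain framework for influence maximization in arbitrary networks. *IEEE Transactions on Network Science and Engineering*, **8**(3), 2372–2387.

Borrero, J.S., Prokopyev, O.A. and Krokhmal, P. (2018) Optimization of cascading processes in arbitrary networks with stochastic interactions. *IEEE Transactions on Network Science and Engineering*, **6**(4), 773–787.

Chen, W. and Peng, B. (2019) On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback, in *Proceedings of the 30th International Symposium on Algorithms and Computation*.

de Azevedo, G. and Hennebelle, U. (2026) Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973.

Esary, J.D., Proschan, F. and Walkup, D.W. (1967) Association of random variables, with applications. *Annals of Mathematical Statistics*, **38**(5), 1466–1474.

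Feige, U., Lovász, L. and Tetali, P. (2004) Approximating min sum set cover. *Algorithmica*, **40**(4), 219–234.

Goemans, M. and Vondrák, J. (2006) Stochastic covering and adaptivity, in *LATIN 2006: Theoretical Informatics*, Springer, pp. 532–543.

Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Harris, T.E. (1978) Additive set-valued Markov processes and graphical methods. *Annals of Probability*, **6**(3), 355–378.

Kempe, D., Kleinberg, J. and Tardos, É. (2003) Maximizing the spread of influence through a social network, in *Proceedings of the Ninth ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pp. 137–146.
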